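# ON THE SPARSITY ATTAINABLE BY NULL-SPACE METHODS FOR THE EQUALITY QUADRATIC PROGRAMMING PROBLEM

Claude

*Autonomous unpublished manuscript*

We determine the worst-case size of the sparsest null-space basis for an equality quadratic program in $n$ variables whose Kuhn–Tucker matrix has branchwidth at most $w$, where $2\le w\le\sqrt n$. For $w\le\log^*n$, the number of nonzeros is $\Theta(n\log n/\log^{(w)}n)$, where $\log^{(w)}$ is the $w$-fold iterated logarithm. For larger $w$ it is $\Theta((w-\log^*n+1)\,n\log n)$. The constants are absolute. When the basis is chosen independently of the numerical values of the Hessian, we also obtain matching bounds for the projected Hessian and its sparse Cholesky factorization.

*Key words:* Equality Quadratic Program, Null-Space Methods, Lagrangian Methods, Sparse Null Bases, Branchwidth, Treewidth.

## 1. Introduction

Consider the problem

$$\text{EQP:}\quad\text{minimize}\quad \tfrac12p^THp+g^Tp,\quad p\in\mathbb R^n,\quad\text{subject to}\quad Ap=-d,$$

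where $H$ is symmetric and $A$ is $t\times n$ of rank $t$. A *null basis* is a matrix $Z$ whose columns form a basis of the null space of $A$. We compare two direct methods.

(i) Null-space methods choose a null basis and factorize the projected Hessian $Z^THZ$.

(ii) Lagrangian methods factorize the Kuhn–Tucker matrix

$$K=\begin{pmatrix}H&A^T\\A&0\end{pmatrix}.$$

Either factorization decides whether EQP has a unique solution.

**Theorem 1.1** (Gould, 1985, Theorems 1.1 and 2.1). *For any null basis $Z$, the following are equivalent:* EQP *has a strong minimizer; $Z^THZ$ is positive definite; $K$ is nonsingular with exactly $t$ negative eigenvalues.*

Gould suggests that large sparse problems may favour the Lagrangian approach. However, his theorem allows every null basis. Can this freedom always be used to make the null-space test as sparse as the Lagrangian one? If not, how much must be lost?

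If $K$ has treewidth $w$, and a corresponding decomposition with $O(n)$ bags is given, the Lagrangian test takes $O(w^2n)$ exact arithmetic operations (Fürer, Hoppen and Trevisan, 2021). The null-space test behaves differently. In the worst case, the sparsest null basis has of the order of

$$\frac{n\log n}{\log\log n},\qquad\frac{n\log n}{\log\log\log n},\qquad\frac{n\log n}{\log\log\log\log n},\qquad\dots$$

nonzeros for $w=2,3,4,\dots$. Each unit of width adds one logarithm to the denominator.

Sparse null bases have been studied by Berry et al. (1985), Gilbert and Heath (1987) and Stern and Vavasis (1993). Finding a sparsest one is NP-hard (Coleman and Pothen, 1986). The best general bound in terms of width that we know is $O(wn\log n)$. It follows from minimal-span bases (Kschischang and Sorokine, 1995) and the logarithmic cost of replacing a tree by a path (see Kashyap, 2009).

Network constraints allow more. A graph of treewidth $w$ has a cycle basis using each edge $O(w^5)$ times (Geniet and Giocanti, 2026; Miraftab, Morin and Yuditsky, 2026). The superlinear lower bounds for sparse matrices known to us need unbounded width. Examples are cubic graphs of large girth (see Knauer, 2026) and, for fundamental bases only, grids (Kielak et al., 2026). We show that the general bound can be improved for every fixed $w$, find by how much, and prove it sharp for $2\log^*n\le w\le\sqrt n$.

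Section 2 contains the theorems, Section 3 their proofs, and Section 4 some comments on their scope.

## 2. The main theorems

The *graph* of a symmetric matrix has a vertex for each index and an edge for each symmetric pair of off-diagonal positions in its sparsity pattern. An *assembly tree* is a rooted tree whose leaves correspond one-to-one to these edges. Write $T_v$ for the subtree rooted at $v$. The *boundary* of $v$ consists of the vertices that meet both an edge in $T_v$ and an edge outside it. The *width* of the tree is the largest size of a boundary. The *branchwidth* is the least width of an assembly tree with at most two children per node (Robertson and Seymour, 1991).

A *tree decomposition* assigns sets of vertices, called bags, to the nodes of a tree. Each edge must lie in a bag, and the bags containing any vertex must form a nonempty connected set. The *treewidth* is the least $\tau$ for which bags of size at most $\tau+1$ suffice.

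Given a symmetric ordering, let $\eta_j$ be the number of subdiagonal entries in column $j$ of the symbolic Cholesky factor. The *work* of the matrix is the minimum of $\sum_j\eta_j^2$ over all orderings; this is the usual measure of the cost of sparse Cholesky factorization. A matrix of treewidth $\tau$ has an ordering with every $\eta_j\le\tau$.

Logarithms are to base 2. Put $\ell_0=n$ and $\ell_{i+1}=\log\ell_i$, so that $\ell_i=\log^{(i)}n$. Let $\log^*n$ be the largest $i$ with $\ell_i\ge1$. Define

$$k=\min(w,\log^*n),\qquad \Lambda=\Lambda(n,w)=(w-k+1)\,\frac{\ell_1}{\ell_k}. \tag{2.1}$$

**Theorem 2.1.** *Let $n\ge2$, $w\ge1$ and $\Delta\ge2$. Suppose $K$ has an assembly tree of width at most $w$ with at most $\Delta$ children per node. Then there is a null basis $Z$, depending only on $A$ and the tree, such that*

(i) *each row of $Z$ has $O(\Lambda)$ nonzeros;*

(ii) *for every $H$ with the given pattern, $Z^THZ$ has treewidth $O(\Lambda)$, and hence has $O(n\Lambda)$ nonzeros and work $O(n\Lambda^2)$.*

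*The constants depend only on $\Delta$.*

**Theorem 2.2.** *There are absolute constants $\varepsilon>0$ and $n_0$ with the following property. For $n\ge n_0$ and $2\le w\le\sqrt n$, there is an integer matrix $A$ of full row rank with $n$ columns such that*

(i) *$K$ has branchwidth and treewidth at most $w$ when $H$ is diagonal;*

(ii) *every null basis has at least $\varepsilon n\Lambda$ nonzeros;*

(iii) *for every null basis $Z$, and every diagonal $H$ outside finitely many hyperplanes depending on $Z$, the matrix $Z^THZ$ has at least $\varepsilon n\Lambda$ nonzeros and work at least $\varepsilon n\Lambda^2$.*

*If $w\le\log^*n$, each row of $A$ has at most three nonzeros.*

**Corollary 2.3.** *Let $n\ge n_0$ and $2\le w\le\sqrt n$. Suppose $Z$ is chosen optimally from $A$ and the pattern of $H$. In the worst case over problems for which $K$ has branchwidth at most $w$, both $Z$ and $Z^THZ$ have $\Theta(n\Lambda)$ nonzeros, and $Z^THZ$ has work $\Theta(n\Lambda^2)$. The constants are absolute.*

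*The same holds for treewidth at most $w$, with constants that may depend on $w$ when $w<\log^*n$.*

## 3. Proofs of Theorems 2.1 and 2.2

Lemmas 3.1–3.4 give the upper bound, Lemma 3.5 collects facts about graphs, and Lemmas 3.6–3.8 give the lower bound. We put $w_i=w-i+1$. Since $2^x\ge\frac32x$,

$$\ell_i\ge(3/2)^{k-i}\ell_k\quad(1\le i\le k),\qquad \ell_k\ge1. \tag{3.1}$$

Moreover, $\ell_i\ge2$ for $i<k$, and $\ell_k<2$ if $k<w$.

**Definition.** Fix $\Delta\ge2$. A *layout* consists of a rooted tree $T$ with at most $\Delta$ children per node, finitely many coordinates each placed at a node, and a subspace $V$ of the coordinate space. Let $V_v$, $V^v$ and $V_v^0$ consist of the vectors in $V$ that vanish, respectively, outside $T_v$, on $T_v$, and outside the node $v$. The *width* of the layout is

$$\max_v\ \dim V/(V_v\oplus V^v).$$

Put $W_v=V_v^0\oplus\bigoplus_cV_c$, where $c$ runs over the children of $v$. A *selection* specifies, for each $v$, a basis $B_v\subset V_v$ of $V_v$ modulo $W_v$. The members of $B_v$ are *born* at $v$. The *load* of $v$ is the number of selected vectors that are born at proper ancestors of $v$ and are nonzero on $T_v$.

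Let $G_w(m)$ be the least bound on the loads that can be achieved in every layout of width at most $w$ with at most $m$ leaves. It is nondecreasing in $w$ and $m$, and Lemma 3.2 will show that it is finite.

We use three observations.

(a) A selection, together with bases of all the $V_v^0$, is a basis of $V$. This follows by induction from the leaves.

(b) If the width is at most $w$, then $|B_v|\le\Delta w$. Indeed, $W_v$ is the kernel of the natural map $V_v\to\bigoplus_cV/(V_c\oplus V^c)$.

(c) Suppose $z$ is born at a proper ancestor of $r$, that $c\in T_r$, and that $z\in V_r+V^c$. If $z$ is nonzero on $T_c$, we can make it vanish there by adding a member of $V_r$. We call this *cancelling $z$ at $c$ using $V_r$*. The result is still a selection. Only proper descendants of $r$ can gain load, because $z$ changes only on $T_r$, where it was already nonzero.

**Lemma 3.1.** *In a layout of width at most $w$, let $P$ be a connected set of nodes with highest node $r$ and at most $M$ leaves of its own. Suppose*

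$$\dim\,(V_r+V^v)/(V_v+V^v)\le j\qquad(v\in P), \tag{3.2}$$

*which always holds with $j=w$. Then the sets $B_v$, $v\in P$, can be chosen to contribute at most $G_j(M)+\Delta w$ to the load of any node of $T$.*

**Proof.** Move each coordinate of $T_r$ up to the nearest node of $P$. This makes $(P,V_r)$ a layout. For $v\in P$, the space $V_v$ is unchanged, while $V^v$ becomes $V_r\cap V^v$. Since

$$V_r\cap(V_v+V^v)=V_v+(V_r\cap V^v),$$

its width is at most $j$. Take a selection $(B'_v)$ for it with loads at most $G_j(M)$.

Let $Y_v$ consist of the vectors of $V_v$ that vanish on $T_c$ for every child $c$ of $v$ in $P$. Then $B'_v\cup Y_v$ spans $V_v$ modulo $W_v$, and we choose $B_v$ from this set. Vectors taken from $Y_v$ contribute no load within $P$, so the contribution there is at most $G_j(M)$.

Now consider a node of $T_r$ outside $P$, and let $v$ be its lowest ancestor in $P$. The contribution to its load is at most the contribution at $v$ plus $|B_v|$, and (b) applies. Nodes outside $T_r$ receive no contribution. □

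**Definition.** Let $M\ge2$ be an integer and let $\mu(v)$ count the leaves of $T_v$. We partition $T$ into *$M$-blocks*, starting at its root. The block with root $r$ is

$$\{v\in T_r:\mu(v)>\mu(r)/M\}.$$

Those children of its nodes that lie outside it are the roots of the next generation of blocks.

Any set of pairwise incomparable nodes in a block has fewer than $M$ members. If $T$ has at most $m$ leaves, there are at most $1+\log m/\log M$ generations.

**Lemma 3.2.** *For $w,m\ge1$,*

(i) $G_w(1)\le w$;

(ii) $G_w(m)\le(\Delta+1)w(1+\log m)$;

(iii) $G_1(m)\le\Delta^2$.

**Proof.** (i) This is the familiar minimal-span argument. The tree is a path. Take a selection minimizing the sum of the loads, and suppose $v$ has load greater than $w$. Some nontrivial combination of the vectors counted at $v$ lies in $V_v\oplus V^v$. Let $y$ be its component in $V^v$.

Among the vectors with nonzero coefficient, choose one, $z$, born highest, say at $u$. Then $y\in V_u$, and modulo $W_u$ it is a combination of $B_u$ that involves $z$. We may therefore replace $z$ by $y$. Now $z$ was counted at $v$ and at all nodes strictly between $u$ and $v$, whereas $y$ can be counted only at the latter. This contradicts minimality.

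(ii) The 2-blocks are paths. Apply (i) and Lemma 3.1 to each.

(iii) Start with any selection and visit the nodes from the root down. Suppose the current node $u$ has load $\xi\le\Delta^2$, and let $c$ be a child of $u$. If $V_u\subset V_c+V^c$, cancel the members of $B_u$ at $c$ using $V_c$. The load of $c$ is then at most $\xi$.

For every other child $c$ we have $V=V_u+V^c$, since $V_c+V^c$ has codimension at most one. Assign to these children disjoint sets of $\lfloor\xi/\Delta\rfloor$ of the vectors counted at $u$. Cancel each set at its child using $V_u$. By (b), each such child has load at most $\xi-\lfloor\xi/\Delta\rfloor+\Delta\le\Delta^2$. By (c), later steps preserve these bounds. □

The next lemma produces the iterated logarithm. Along each path through a block, either inherited vectors can be cancelled or the width falls by one. Controlling a load by repeatedly diverting a share of it is reminiscent of the path systems of Bojańczyk and Pilipczuk (2016).

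**Lemma 3.3.** *Let $w,M\ge2$ be integers, and put $\alpha=G_{w-1}(M)+\Delta w$ and $\beta=G_w(M)+\Delta w$. Then*

$$G_w(m)\le\Big(1+\frac{\log m}{\log M}\Big)\alpha+M\beta. \tag{3.3}$$

**Proof.** Let $P$ be an $M$-block with root $r$. Call $v\in P$ *controlled* if $V=V_r+V^v$. The spaces $V^v$ grow as $v$ descends, so the descendants in $P$ of a controlled node are controlled.

Thus the uncontrolled nodes form a set $P_0$ that is either empty or connected and contains $r$. The controlled nodes form sets $P_j=P\cap T_{c_j}$, $1\le j\le s$, where the $c_j$ are pairwise incomparable. Hence $s<M$. Each of $P_0,\dots,P_s$ has fewer than $M$ leaves.

For $v\in P_0$, the quotient in (3.2) is a proper subspace of $V/(V_v+V^v)$ and has dimension at most $w-1$. Use Lemma 3.1 to choose the vectors born in $P_0$ so that they contribute at most $\alpha$ to any load. Likewise, let those born in each other $P_j$ contribute at most $\beta$. Do this in every block.

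Now process the blocks by generation. We claim that, once a block $P$ of generation $i$ has been processed, its nodes and their children have load at most $M\beta+i\alpha$.

By induction, when $P$ is reached its root $r$ has load

$$\xi\le X:=M\beta+(i-1)\alpha.$$

Assign to $c_1,\dots,c_s$ disjoint sets of $\lfloor\xi/M\rfloor$ of the vectors counted at $r$. Cancel each set at its node using $V_r$, which is possible because that node is controlled. No vector born in $P$ has yet been altered.

Let $v$ be a node of $P$ or a child of one. If $v$ lies in no $T_{c_j}$, its load is at most $\xi+\alpha$. Otherwise it lies in exactly one, and its load is at most

$$\xi-\lfloor\xi/M\rfloor+\alpha+\beta\le X-\lfloor X/M\rfloor+\alpha+\beta\le X+\alpha.$$

This proves the claim. By (c), later blocks do not increase these loads, and (3.3) follows. □

**Lemma 3.4.** *For $n\ge2$ and $w\ge1$, $G_w(n^3)+w=O(\Lambda)$, with a constant depending only on $\Delta$.*

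**Proof.** Put $L_1=3\ell_1$ and $L_i=\lceil\ell_i/2\rceil$ for $2\le i\le k$. Then $L_i\ge1$ and $\ell_i/2\le L_i\le3\ell_i$. Let

$$f_i=G_{w_i}(2^{L_i})/L_i.$$

For $i<k$, apply Lemma 3.3 with width $w_i$, with $m=2^{L_i}$, and with $M=2^{L_{i+1}}\le2\sqrt{\ell_i}$. Lemma 3.2(ii) gives $\alpha\le\beta=O(w_i\ell_{i+1})$. Hence

$$f_i\le f_{i+1}+\frac{\Delta w_i}{L_{i+1}}+O\Big(\frac{w_i\ell_{i+1}}{\sqrt{\ell_i}}\Big)\le f_{i+1}+O\Big(\frac{w_i}{\ell_{i+1}}\Big),$$

since $\ell_{i+1}^2=O(\sqrt{\ell_i})$.

Also $f_k=O(w_k/\ell_k)$. This follows from Lemma 3.2(iii) if $k=w$, and from Lemma 3.2(ii) and $\ell_k<2$ otherwise. By (3.1),

$$\frac{w_i}{\ell_{i+1}}\le(k-i+1)\Big(\frac23\Big)^{k-i-1}\frac{w_k}{\ell_k}.$$

Summing gives $f_1=O(w_k/\ell_k)$, so $G_w(n^3)=3\ell_1f_1=O(\Lambda)$. Finally, $w\le kw_k\le k(2/3)^{k-1}\Lambda$. □

**Definition.** A graph is *1-thin* if it is a forest. For $j\ge2$, it is *$j$-thin* if its treewidth and branchwidth are both at most $j$.

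**Lemma 3.5.**

(i) *A graph of treewidth $\tau$ is $(\tau+1)$-thin, and is 2-thin if $\tau\le2$.*

(ii) *The union of two $j$-thin graphs with at most one common vertex is $j$-thin.*

(iii) *Adding a vertex, with any incident edges, to a $j$-thin graph gives a $(j+1)$-thin graph.*

(iv) *If $w\ge2$, a graph with an edge and with treewidth at most $w$ has an assembly tree of width at most $w$ with at most $w+1$ children per node.*

**Proof.** Part (i) is in Robertson and Seymour (1991). For treewidth, (ii) follows by joining the decompositions, and (iii) by adding the vertex to every bag. With (i), this settles $j=1$. It remains to treat branchwidth for $j\ge2$.

For (ii), we may assume that a common vertex $x$ meets edges of both graphs, since otherwise the two trees can be joined under a new root. Reroot the second tree so that a leaf containing $x$ is a child of the root. Make this tree the sibling of a leaf containing $x$ in the first. The nodes at the junction have boundaries of size at most two, and the other boundaries are unchanged.

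For (iii), let $y$ be the new vertex. Assign each new edge $yx$ to a leaf containing $x$, using (ii) instead if $x$ was isolated. Replace each leaf by a binary tree on its own edge and those assigned to it. New nodes have boundaries of size at most three, and old boundaries gain only $y$.

For (iv), take a rooted tree decomposition with bags of size at most $w+1$ and no equal adjacent bags. Assign each edge to a bag containing it, and work upwards. At a bag $X$ we must merge its assigned edges with the nonempty trees built for its children. The boundary of each item lies in a subset of $X$ of size at most $w$, and there are at most $w+1$ maximal such subsets. Group the items accordingly, merge each group by a binary tree, and join the groups under one node. The boundary of that node lies in the intersection of $X$ with its parent bag, and is empty at the root. □

**Definition.** A *scheme* is a finite list of variables. Each is either a free *source* or is defined by one equation as an integer linear combination of earlier variables. Some $N\ge1$ of the variables are designated *outputs*, and we require that there be at most $4N$ variables in all.

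The equations form a matrix $A$ of full row rank, whose null vectors are parametrized by the values of the sources. The scheme is *$j$-thin* if the graph of $K$ is $j$-thin for diagonal $H$.

For a source $u$, let $\nu(u)$ be the least number of nonzero outputs in a solution with $u\ne0$. The other sources may take any values. The *gain* and *length* of the scheme are

$$\gamma=\frac1N\sum_u\nu(u),\qquad D=\log N.$$

One extra unit of width allows a scheme to be lengthened greatly with little loss in $\gamma/D$.

**Lemma 3.6.** *Let $S$ be a $j$-thin scheme with gain $\gamma$ and length $D$. For integers $m\ge1$ and $b\ge4$, there is a $(j+1)$-thin scheme with length and gain*

$$D'=m(D+\log b),\qquad\gamma'\ge m(1-1/b)^m\gamma.$$

**Proof.** A *stage* with input $y$ consists of a fresh copy of $S$ and, for each output $x$ of that copy, $b$ new variables equal to

$$y+x,\quad y+2x,\quad\dots,\quad y+bx. \tag{3.4}$$

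These $Nb$ variables are its *results*. Generation 1 is a single stage whose input is the constant zero. For $i<m$, every result in generation $i$ is the input of its own stage in generation $i+1$. The new outputs are the $N'=(Nb)^m$ results in generation $m$. There are at most $2(Nb)^{m-1}$ stages, each adding at most $4N+Nb\le2Nb$ variables. The total is therefore at most $4N'$.

Deleting the input from the graph of a stage leaves the graph of $S$ with pendant paths. Each stage meets the earlier ones only in its input. By Lemma 3.5, the new scheme is $(j+1)$-thin.

Unless $x=y=0$, at most one of the values (3.4) is zero. Hence a nonzero copy of a source $u$ forces at least $\nu(u)(b-1)$ nonzero results in its stage. Likewise, a nonzero input forces at least $N(b-1)$ nonzero results. Generation $i$ has $(Nb)^{i-1}$ stages, so

$$N'\gamma'\ge\sum_{i=1}^m(Nb)^{i-1}\,\gamma N(b-1)\,\big(N(b-1)\big)^{m-i}\ge m\gamma N'(1-1/b)^m.\qquad\square$$

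Width in excess of $\log^*n$ is used in the initial scheme. Its construction applies the polynomial codes of Reed and Solomon (1960) twice.

**Lemma 3.7.** *If $q=2^a$ for an integer $a\ge1$, there is a $9q$-thin scheme with $3\le D\le\frac32a+\log a+2$ and $\gamma/D\ge q/16$.*

**Proof.** Let $h=\lceil a/2\rceil$ and take a complete binary tree of depth $h+a$, with its root at depth zero. Give each node $v$ of depth $\delta<h$ its own $q$ sources, regarded as the coefficients of a polynomial $\phi_v$ of degree less than $q$. The node has $2q$ descendants at depth $\delta+a+1$. To the $j$th of them attach a variable equal to $\phi_v(j)$.

The path from the root to a leaf carries exactly one attached variable $x_\delta$ for each $\delta<h$. Give the leaf the $2h$ outputs

$$\sum_{\delta<h}x_\delta j^\delta,\qquad j=1,\dots,2h.$$

Then $N=2hq2^h$, and there are at most $3q2^h+N\le4N$ variables. The length $D=1+\log h+a+h$ satisfies the stated bounds and is at most $4h$.

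Suppose a source at a node $v$ of depth $\delta$ is nonzero. At least half of the values $\phi_v(j)$ are nonzero, so $x_\delta\ne0$ for at least half of the leaves below $v$. At each such leaf at least half of the outputs are nonzero. Thus each of the $q2^\delta$ sources at depth $\delta$ has $\nu\ge2^{-\delta}N/4$. It follows that $\gamma\ge hq/4\ge qD/16$.

The same tree gives a tree decomposition. In the bag of $v$ put:

- its sources and the $2q$ equations evaluating $\phi_v$, if its depth is less than $h$;
- its outputs and their equations, if it is a leaf;
- each variable $\phi_u(j)$ such that $v\in T_u$ and the point of attachment is $v$, an ancestor of $v$, or a descendant of $v$.

Every edge is covered, and the bags containing any vertex are connected. A node $u$ at distance $e\ge0$ above $v$ supplies at most $\max(2q/2^e,1)$ variables of the last kind, and at most $h$ nodes supply any. A bag therefore has at most $\max(3q,4h)+4q+h\le9q$ members. Apply Lemma 3.5(i). □

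**Lemma 3.8.** *For all sufficiently large $n$ and all $2\le w\le\sqrt n$, there is a $w$-thin scheme with $N\le n/8$ and $\gamma=\Omega(\Lambda)$. The constants are absolute.*

**Proof.** We may assume $k\ge2$. We construct schemes $S_k,\dots,S_1$, where $S_i$ is $w_i$-thin and has gain $\gamma_i$ and length $D_i$.

If $w_k<18$, let $S_k$ have one source and $2^{\lceil\ell_k\rceil}$ outputs equal to it. Its graph is a tree and its gain is one. If $w_k\ge18$, then $\ell_k<2$, and we use Lemma 3.7 with the largest power of two $q$ satisfying $9q\le w_k$. Since $w\le\sqrt n$, in both cases we have, for large $n$,

$$\ell_k\le D_k\le0.8\,\ell_1,\qquad\frac{\gamma_k}{D_k}\ge\frac{w_k}{288\,\ell_k}. \tag{3.5}$$

For $i=k-1,\dots,1$, obtain $S_i$ from $S_{i+1}$ by Lemma 3.6. Take $b_i=\lceil\ell_i^3\rceil$, put $E_i=D_{i+1}+\log b_i$, and take

$$m_i=\lceil\ell_i^2/E_i\rceil\quad(i\ge2),\qquad m_1=\lfloor(\ell_1-3)/E_1\rfloor.$$

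Then $D_i=m_iE_i$. As $\ell_i\ge2$, we have $3\le\log b_i\le4\ell_{i+1}$ and $m_i\le\ell_i^2$. For $2\le i<k$,

$$\ell_i^2\le D_i\le D_{i+1}+\ell_i^2+4\ell_{i+1}. \tag{3.6}$$

By (3.1), (3.5) and (3.6), $E_1\le0.8\,\ell_1+O(\ell_2^2)\le\ell_1-3$ for large $n$. Hence $m_1\ge1$ and

$$(\ell_1-3)/2\le D_1\le\ell_1-3.$$

In particular, $S_1$ has at most $n/8$ outputs.

Next, $(1-1/b_i)^{m_i}\ge1-1/\ell_i\ge\exp(-2/\ell_i)$. Lemma 3.6 therefore gives

$$\frac{\gamma_i}{D_i}\ge\frac{\gamma_{i+1}}{D_{i+1}}\exp\Big(-\frac2{\ell_i}-\frac{4\ell_{i+1}}{D_{i+1}}\Big).$$

The last fraction is at most 4 when $i=k-1$, by (3.5). It is at most $4/\ell_{i+1}$ for smaller $i$, by (3.6). Since $\sum_{i=1}^k1/\ell_i\le3$, the exponential factors have product at least $\exp(-22)$. Thus $\gamma_1=\Omega(D_1w_k/\ell_k)=\Omega(\Lambda)$. □

**Proof of Theorem 2.1.** A variable that is an isolated vertex of the graph of $K$ receives its unit vector as a column of $Z$, and may be set aside.

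At each leaf of the assembly tree, place one coordinate for each variable that is an end of its edge. For a null vector $z$, let $\hat z$ give the value $z_i$ to every copy of variable $i$. The map $z\mapsto\hat z$ is injective, and its image $V$ defines a layout with at most $2n^2\le n^3$ leaves.

We claim that this layout has width at most $w$. Fix a node $v$. With a boundary variable $i$ associate the functional $z_i$. With a boundary constraint $j$ associate

$$\sum a_{ji}z_i,\quad\text{summed over the edges }\{j,i\}\text{ in }T_v. \tag{3.7}$$

Suppose these functionals, at most $w$ in number, vanish at a null vector $z$. Let $z'$ agree with $z$ on the variables meeting an edge in $T_v$, and be zero elsewhere.

As $z$ vanishes on boundary variables, $(Az')_j$ equals (3.7) for every constraint $j$. This is zero for boundary constraints. For any other constraint the sum is empty or equals $(Az)_j$. Hence $Az'=0$. Moreover, $\hat z'$ agrees with $\hat z$ on $T_v$ and vanishes elsewhere. So $\hat z\in V_v\oplus V^v$, which proves the claim.

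Take a selection with loads at most $G_w(n^3)$, complete it as in (a), and let $Z$ be the corresponding null basis. In the bag of $v$ put the columns counted in its load, those of $B_v$, and those of the basis of $V_v^0$. By (b) and Lemma 3.4, each bag has at most

$$G_w(n^3)+\Delta w+2=O(\Lambda)$$

members. The bags containing a given column are connected. A column that is nonzero in variable $i$ lies in the bag of every leaf containing $i$. This proves (i).

A nonzero entry $(Z^THZ)_{ab}$ requires $Z_{ia}H_{ij}Z_{jb}\ne0$ for some $i,j$. If $i\ne j$, both columns lie in the bag of the leaf $\{i,j\}$. If $i=j$, both lie in the bag of any leaf containing $i$. The bags thus form a tree decomposition for $Z^THZ$, which proves (ii). □

**Proof of Theorem 2.2.** Take the scheme of Lemma 3.8. For each output $y$, add a source $s_y$ and a variable

$$r_y=y+s_y. \tag{3.8}$$

There are now at most $6N$ variables. Take $\lfloor n/(6N)\rfloor\ge n/(12N)$ disjoint copies, and add isolated sources to bring the total to $n$. Let $A$ be the matrix of all the equations. Part (i) follows from Lemma 3.5(ii). If $w\le\log^*n$, then $w_k=1$ and Lemma 3.7 is not used, so each equation involves at most three variables.

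Let $Z$ be any null basis. Its rows indexed by the sources form a nonsingular square matrix. A nonzero term of the determinant assigns to the sources $u$ distinct columns $z^u$ with $z^u_u\ne0$.

Consider the pairs $(u,y)$ in which $u$ is a source in a copy of the original scheme, $y$ is an output of that copy, and $z^u_y\ne0$. Each such $u$ belongs to at least $\nu(u)$ pairs. There are therefore at least $\gamma n/12=\Omega(n\Lambda)$ pairs, which proves (ii).

For each pair, both $z^u$ and $z^{s_y}$ are nonzero on the triple $(y,s_y,r_y)$. By (3.8), each is nonzero in at least two of these three positions. They consequently share a nonzero position, and $(z^u)^THz^{s_y}$ is a nonzero linear form in the diagonal entries of $H$.

Distinct pairs $(u,y)$ give distinct unordered pairs of columns. Outside finitely many hyperplanes, $Z^THZ$ thus has at least $\gamma n/12$ subdiagonal nonzeros in every ordering. Hence $\sum_j\eta_j\ge\gamma n/12$, and the Cauchy–Schwarz inequality gives $\sum_j\eta_j^2\ge\gamma^2n/144$. This proves (iii). □

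**Proof of Corollary 2.3.** Theorem 2.2 gives all the lower bounds. For branchwidth, apply Theorem 2.1 with $\Delta=2$. For treewidth, apply it with $\Delta=w+1$, using Lemma 3.5(iv). If $w\ge\log^*n$, use instead $\Delta=2$, Lemma 3.5(i), and $\Lambda(n,w+1)\le2\Lambda(n,w)$. □

## 4. Remarks

For $w=2$, the constraints (3.4) describe a scalar control problem on a scenario tree. A decision $x$ is taken in state $y$, and the next state is $y+ix$ in scenario $i$. With a separable objective, the Lagrangian test for this problem takes $O(n)$ exact operations. For any fixed $Z$ and generic diagonal $H$, the projected Hessian has work $\Omega(n(\log n/\log\log n)^2)$.

The exceptional hyperplanes in Theorem 2.2(iii) cannot be dropped, since a basis computed from the values of $H$ can make $Z^THZ$ diagonal. Part (ii) applies to such bases as well. Neither part restricts a method that holds $Z$ in product form and never forms the projected Hessian.

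Theorem 2.1 concerns sparsity alone. We have not bounded the condition number of its basis or the cost of finding it. Nor have we determined whether the constants for treewidth are absolute when $w<\log^*n$.

Finally, the hierarchy is asymptotic, since $\log^*n\le4$ for $n<2^{65536}$. For large $n$, however, the theorems show that the bound $O(wn\log n)$ is sharp throughout $2\log^*n\le w\le\sqrt n$, so only the very smallest widths in this range of the theory admit a better guarantee.
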